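# Ranking Proper Partial Labels: Factorial Moments Replace the Average Size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partial-label learning, complementary labels, minimax risk, comparison of experiments

## Abstract

In *partial-label learning*, each training instance comes with a set of labels known to contain the true one. Wu, Lv and Sugiyama, who introduced *proper* partial labels, conjectured that the average size of this set measures how hard learning is. We ask when one distribution of sizes is easier than another for every task and every sample size. For sets that are uniform given their size, we prove that the minimax cross-entropy risks are ordered in this way if and only if all *factorial moments* of the number of excluded labels are ordered. Under a margin condition, the same criterion governs the classification risk up to an explicit factor. The average size is the right measure when each instance has two plausible labels, and it fails with three. The proof rests on an exact decomposition of the Fisher information, which also gives the exchange rate between any two size distributions in closed form. For arbitrary proper partial labels, we give a finite linear criterion for up to three plausible labels and show that none exists for four.

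## 1 Introduction

*Partial-label learning* (PL) trains a classifier from sets of candidate labels (Cour et al., 2011). Much of its theory fixes a model of how the sets are generated and derives a consistent method for it. Examples are complementary labels (CL; Ishida et al., 2017), multiple complementary labels (MCL; Feng et al., 2020a), and the uniform model of provably consistent partial-label learning (PCPL; Feng et al., 2020b). Wu et al. (2023) unified these models through the notion of *properness*.

A second line of work asks which kind of weak label is worth collecting (van Rooyen and Williamson, 2015). When describing their experiments, Wu et al. (2023) conjectured informally that the average partial label size measures the hardness of a PL problem, and they ranked four MCL models by it. Their estimation error bound cannot test this ranking, because it is the same for all proper models.

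We therefore ask: *when is one proper model at least as easy to learn from as another, whatever the task and the sample size?* Our contributions are the following.

- We decompose the Fisher information of an MCL label into nonnegative terms that do not depend on the size distribution. The weights are the normalized factorial moments of the number of excluded labels (Theorem 1).
- We show that these moments determine the hardness order on MCL models, including instance-dependent ones. With $r$ plausible labels per instance, exactly the first $r-1$ moments matter (Theorem 2). This also identifies the easiest and hardest models of a given average size, and the exchange rate between any two models.
- For general proper models, we determine the order for $r\le3$. We prove that no finite system of linear inequalities describes it for $r\ge4$ (Theorem 3).

## 2 Preliminaries

This section sets up the generation models and the measure of hardness, and then reviews earlier comparisons.

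### 2.1 Proper Partial Labels

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set with at least two points, and let $\mathcal Y=\{1,\dots,K\}$. A partial label is a nonempty set $s\subseteq\mathcal Y$, and $\bar s=\mathcal Y\setminus s$ is the set of excluded labels. We allow $s=\mathcal Y$, which represents an unlabeled instance. A generation model is *proper* if
$$p(s\mid x,y)=C(x,s)\,\mathbf 1\{y\in s\}$$
for a measurable function $C$. In particular, $\sum_{s\ni y}C(x,s)=1$ for every $y$. In statistics this condition is called coarsening at random (Heitjan and Rubin, 1991).

An *MCL model* draws a size from a distribution $Q=(Q_1,\dots,Q_K)$ and then a uniform set of that size containing $y$:
$$C(x,s)=Q_{|s|}\Big/\binom{K-1}{|s|-1}.$$
We allow $Q$ to depend on $x$, and we suppress $x$ when it is fixed. CL is the case $Q_{K-1}=1$. PCPL is the case $C(s)=1/(2^{K-1}-1)$ for all $s\ne\mathcal Y$.

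### 2.2 Hardness of Learning

A *task* is a nonempty set $\mathcal P$ of distributions on $\mathcal X\times\mathcal Y$ whose instance marginals have densities with respect to a common $\sigma$-finite measure. Each $P\in\mathcal P$ comes with a posterior $p_P(\cdot\mid x)$.

- The task has *width at most $r$* if, for each $x$, all its posteriors are supported on a common set of at most $r$ labels. Every task has width at most $K$.
- The task has *margin $\gamma>0$* if the largest entry of every posterior exceeds the other entries by at least $\gamma$. Deterministic labels have margin $1$.

A learner maps a sample $\mathcal D=\{(x_i,s_i)\}_{i=1}^n$ and a test instance $x$ measurably to a distribution $q(\cdot\mid x,\mathcal D)$ on $\mathcal Y$. Its excess cross-entropy risk, and its excess risk as a randomized classifier, are
$$R^{\rm ce}(q;P)=\mathbb E\,\mathrm{KL}\big(p_P(\cdot\mid x)\,\|\,q(\cdot\mid x,\mathcal D)\big),$$
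$$R^{01}(q;P)=\mathbb E\Big[\max_y p_P(y\mid x)-\sum_y q(y\mid x,\mathcal D)\,p_P(y\mid x)\Big].$$
We write $\mathcal E_n^{\rm ce}(C,\mathcal P)$ and $\mathcal E_n^{01}(C,\mathcal P)$ for the minimax values $\inf_q\sup_{P\in\mathcal P}$ of these risks under the model $C$.

**Definition 1.** For $2\le r\le K$, we write $C\succeq_r C'$ if $\mathcal E^{\rm ce}_n(C,\mathcal P)\le\mathcal E^{\rm ce}_n(C',\mathcal P)$ for every $n$ and every task of width at most $r$.

### 2.3 Related Work

**Scalar Measures of Ambiguity.** The ambiguity degree (Cour et al., 2011; Liu and Dietterich, 2014) controls learnability with deterministic labels. For general corruptions, van Rooyen and Williamson (2015) gave lower bounds through the coefficient of ergodicity and upper bounds through the norm of a corrected loss. These bounds need not match. For an MCL model, both the ambiguity degree and the coefficient of ergodicity are functions of the average size alone.

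**Comparison of Channels.** One model is easier than another if it can simulate the other (Blackwell, 1953). The *less noisy* order of Körner and Marton (1977) is weaker. It tensorizes (see Polyanskiy and Wu, 2017), and Makur and Polyanskiy (2018) characterized it by $\chi^2$-divergences. That criterion is an inequality over all pairs of input distributions, so it is not a finite test. Our Lemma 1 adapts these known ideas to minimax risks. The new step is to solve the resulting inequality for partial labels.

**Random Subset Channels.** MCL with a fixed size is the partial erasure channel of Cohen and Cassuto (2016). For mixtures of sizes, Bristiel and Caputo (2021) found the optimal contraction of entropy relative to the uniform distribution. This compares an MCL model with ordinary labels at one reference distribution. Wang and Ding (2021) studied likelihood estimation under proper models for the purpose of privacy. To our knowledge, the order between two arbitrary size distributions has not been determined before.

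## 3 Method

We first introduce the quantities that replace the average size and show that they determine the Fisher information. We then derive the hardness order, first for MCL models and then for general proper models. All proofs are in Appendix A.

### 3.1 Information in a Partial Label

**Definition 2.** For $M\subset\mathcal Y$ and $y\notin M$, the *exclusion probability* of a proper model is
$$\beta_C(y,M)=\Pr(s\cap M=\emptyset\mid y)=\sum_{s\ni y,\ s\cap M=\emptyset}C(s).$$
For an MCL model it depends only on $m=|M|$ and equals
$$b_m(Q)=\mathbb E\binom{|\bar s|}{m}\Big/\binom{K-1}{m}.\tag{1}$$

Thus $b_m$ is the normalized $m$-th factorial moment of the number of excluded labels. We have $b_0=1$, $b_1=(K-\mathbb E|s|)/(K-1)$ and $b_{K-1}=Q_1$.

**Fisher Information.** For $v\in\mathbb R^K$, let $v[s]=\sum_{j\in s}v_j$. A *pair* $(p,v)$ consists of a probability vector $p$ and a vector $v$ that vanishes outside the support of $p$. It is *centered* if $v[\mathcal Y]=0$. With $0/0=0$, define
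$$\phi(s)=\frac{v[s]^2}{p[s]},\qquad I_C(p,v)=\sum_s C(s)\phi(s).$$
By properness, a set $s$ has probability $C(s)p[s]$ when the posterior is $p$. For a centered pair, $I_C(p,v)$ is therefore the Fisher information of $s$ in the direction $v$. Expanding the square gives
$$I_C(p,v)=I_C\big(p,\,v-v[\mathcal Y]\,p\big)+v[\mathcal Y]^2,$$
so an inequality $I_C\ge I_{C'}$ only needs to be checked on centered pairs.

**Decomposition.** Suppose that the support $T$ of $p$ has $r$ elements. Draw them without replacement as $i_1,\dots,i_r$, each time with probability proportional to $p$. This is the ranking model of Luce (1959) and Plackett (1975). Let $A_m=T\setminus\{i_1,\dots,i_m\}$, and for $1\le m\le r-1$ define
$$J_m(p,v)=\mathbb E\left[\frac{p_{i_m}\,p[A_m]}{p[A_{m-1}]}\left(\frac{v_{i_m}}{p_{i_m}}-\frac{v[A_m]}{p[A_m]}\right)^2\right]\ \ge 0 .$$

**Theorem 1.** *For every MCL model and every pair whose support has $r$ elements,*
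$$I_Q(p,v)=v[\mathcal Y]^2+\sum_{m=1}^{r-1}b_m(Q)\,J_m(p,v).\tag{2}$$

To interpret (2), imagine finding the true label by asking whether it is $i_1$, then whether it is $i_2$, and so on. The $m$-th question contributes information $J_m$. A partial label retains exactly the fraction $b_m$ of this contribution, whatever the posterior.

In a parametric model with constant $Q$, the Fisher matrix is accordingly $\sum_m b_m(Q)\mathbf J_m$, where the matrices $\mathbf J_m$ are positive semidefinite and do not depend on $Q$.

### 3.2 Hardness Order for MCL Models

The following lemma connects information with risk.

**Lemma 1.** *Let $2\le r\le K$.*

*(i) Let $C,C'$ be proper. Suppose that $I_C\ge I_{C'}$ at every $x$, for all pairs with support of size at most $r$. Then $C\succeq_rC'$. Moreover, $\mathcal E_n^{01}(C,\mathcal P)\le(2/\gamma)\,\mathcal E_n^{01}(C',\mathcal P)$ for every $n$ and every task of width at most $r$ and margin $\gamma$.*

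*(ii) Fix $x_0\in\mathcal X$ and a centered pair $(p,v)$ with support of size at most $r$. For small $\varepsilon>0$ there are two-element tasks $\mathcal P_\varepsilon$ of width at most $r$ with the following property. For every proper $C$ and for both risks, the lower and upper limits of $-\frac1n\log\mathcal E_n(C,\mathcal P_\varepsilon)$ are*
$$\tfrac12\varepsilon^2 I_{C(x_0,\cdot)}(p,v)+O(\varepsilon^3).$$
*If the margin of $p$ exceeds $\gamma$, then $\mathcal P_\varepsilon$ has margin $\gamma$ for small $\varepsilon$.*

Together with Theorem 1, it yields our main result.

**Theorem 2.** *Let $Q,Q'$ be MCL models, $2\le r\le K$ and $0<\gamma<1$. The following are equivalent.*

*(a) $b_m(Q)\ge b_m(Q')$ at every $x$, for $m=1,\dots,r-1$.*

*(b) $Q\succeq_rQ'$.*

*(c) $\mathcal E^{01}_n(Q,\mathcal P)\le(2/\gamma)\,\mathcal E^{01}_n(Q',\mathcal P)$ for every $n$ and every task of width at most $r$ and margin $\gamma$.*

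*If (a) fails, there is a task as in (c) on which $\mathcal E_n(Q,\mathcal P)/\mathcal E_n(Q',\mathcal P)$ grows exponentially in $n$ for both risks. The implication from (a) to (c) also holds for $\gamma=1$.*

In the rest of this subsection, $Q$ and $Q'$ do not depend on $x$.

**Average Size.** We can now say exactly how far the conjecture of Wu et al. (2023) holds as a statement about all tasks.

**Corollary 1.**

*(i) $Q\succeq_2Q'$ if and only if $\mathbb E_Q|s|\le\mathbb E_{Q'}|s|$.*

*(ii) For $r\ge3$ and $K\ge4$, this inequality is necessary for $Q\succeq_rQ'$. Even its strict form is not sufficient.*

*(iii) Among the distributions on $\{1,\dots,K-1\}$ with a given mean, the one supported on at most two adjacent sizes is the hardest in the order $\succeq_K$. The one supported on $\{1,K-1\}$ is the easiest.*

**Exchange Rate.** Models that are not ordered can still be compared quantitatively.

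**Corollary 2.** *Suppose that $Q'_K=0$, and let*
$$\lambda=\min_{m\ge1:\ b_m(Q')>0}\ \frac{b_m(Q)}{b_m(Q')}.$$
*Then $\lambda$ is the largest constant such that $I_Q\ge\lambda I_{Q'}$ on all centered pairs. If $\lambda\le1$, then for every task and every $n$,*
$$\mathcal E_n^{\rm ce}(Q,\mathcal P)\le\mathbb E\big[\mathcal E_N^{\rm ce}(Q',\mathcal P)\big],\qquad N\sim\mathrm{Binomial}(n,\lambda).\tag{3}$$
*This statement becomes false if $\lambda$ is replaced by any $\lambda'\in(\lambda,1]$.*

**Relation to Simulation.** The order in Theorem 2 compares more models than Blackwell's order does, as the following elementary fact shows.

**Proposition 1.** *A label from $Q$ can be randomly transformed into a label from $Q'$, without access to $y$, if and only if the size under $Q$ is stochastically at most the size under $Q'$.*

For example, let $K=5$, $Q=(\frac14,0,\frac34,0,0)$ and $Q'=(0,\frac34,0,\frac14,0)$. The sizes have the same mean and the same variance, and neither model can simulate the other. However,
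$$(b_1,\dots,b_4)(Q)=\big(\tfrac58,\tfrac38,\tfrac14,\tfrac14\big),\qquad (b_1,\dots,b_4)(Q')=\big(\tfrac58,\tfrac38,\tfrac3{16},0\big).$$
So in cross-entropy risk $Q$ is never harder than $Q'$, and it is sometimes exponentially easier.

**Role of the Margin.** Statement (b) needs no margin, but the margin cannot be removed from (c).

**Proposition 2.** *Let $K=4$, $Q=(\frac12,0,\frac12,0)$ and $Q'=(0,1,0,0)$. Then $Q\succeq_4Q'$. There is nevertheless a task with tied posteriors on which $\mathcal E^{01}_n(Q,\mathcal P)/\mathcal E^{01}_n(Q',\mathcal P)$ grows exponentially.*

### 3.3 Hardness Order for General Proper Models

Exclusion probabilities are defined for every proper model. The next theorem shows when they determine the order.

**Theorem 3.** *Let $C,C'$ be proper models.*

*(i) If $C\succeq_rC'$, then $\beta_C(y,M)\ge\beta_{C'}(y,M)$ at every $x$, whenever $y\notin M$ and $1\le|M|\le r-1$.*

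*(ii) For $r\le3$, the converse holds.*

*(iii) For $4\le r\le K$, no finite system of linear inequalities in $(C,C')$ describes $\succeq_r$, even for instance-independent models.*

The existence of a finite linear criterion at every width is thus a special property of MCL models.

## 4 Numerical Examples

We evaluate (1) for the four models ranked by Wu et al. (2023), with $K=10$. No training is involved. Their $\alpha$-skewed model has $\Pr(|\bar s|=j)\propto\alpha^j$ for $1\le j\le9$. For PCPL, $b_m=2^{9-m}/511$ when $m\ge1$. The PCPL formula gives an average size of $5.49$ rather than the $5.0$ listed there, which does not affect their ranking.

**Table 1.** Rounded values. The last two columns give the extremes of $b_m/b_m(\mathrm{PCPL})$ over $1\le m\le9$.

| Model | Average size | $b_1$ | $b_2$ | $b_3$ | $b_9$ | Minimum | Maximum |
|---|---|---|---|---|---|---|---|
| PCPL | 5.49 | 0.501 | 0.250 | 0.125 | 0.002 | 1 | 1 |
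| 0.9-skewed | 5.69 | 0.479 | 0.286 | 0.201 | 0.070 | 0.96 | 35.9 |
| 0.8-skewed | 6.40 | 0.401 | 0.207 | 0.133 | 0.039 | 0.80 | 19.8 |
| 0.7-skewed | 7.05 | 0.328 | 0.139 | 0.079 | 0.018 | 0.55 | 9.2 |

The three skewed models have monotone likelihood ratios, so Proposition 1 already orders them. This agrees with the experiments of Wu et al. (2023), which vary only $\alpha$.

PCPL has the smallest average size, yet it is incomparable with each skewed model. A 0.9-skewed label always carries at least 95% of the Fisher information of a PCPL label. On some tasks it carries more than 35 times as much.

## Conclusions

We determined when one distribution of partial label sizes is uniformly easier than another. The criterion is a list of factorial moment inequalities, of which the comparison of average sizes is the first. A linear criterion extends to all proper models up to width three and no further. The order for the classification risk without a margin is different, and we leave its characterization open.

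## Appendix

## A Proofs

We abbreviate $\phi(\{i,j\})$ as $\phi(ij)$, and similarly for other sets. For disjoint sets $A,B$ of positive probability,
$$\phi(A)+\phi(B)-\phi(A\cup B)=\frac{p[A]\,p[B]}{p[A\cup B]}\left(\frac{v[A]}{p[A]}-\frac{v[B]}{p[B]}\right)^2\ge0.\tag{4}$$

### A.1 Proof of Theorem 1

We use the standard representation of the ranking by exponential clocks. Give each $i\in T$ an independent exponential clock of rate $p_i$, and let $A(t)$ be the set of labels whose clocks have not rung by time $t$. The order of ringing has the law of $i_1,\dots,i_r$. Given this order, the process stays at $A_m$ for a mean time $1/p[A_m]$.

If $s$ meets $T$, then $\Pr(s\cap T\subseteq A(t))=e^{-tp[s]}$, whose integral over $t\ge0$ is $1/p[s]$. If $s$ misses $T$, then $v[s]=0$. Hence, with $g(A)=\sum_{s:\,s\cap T\subseteq A}C(s)v[s]^2$,
$$I_Q(p,v)=\mathbb E\int_0^\infty g(A(t))\,dt=\sum_{m=0}^{r-1}\mathbb E\,\frac{g(A_m)}{p[A_m]}.\tag{5}$$

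Let $A\subseteq T$ have $r-m$ elements. The sets counted in $g(A)$ are those that avoid the $m$ labels of $T\setminus A$. Among them, the sets containing a given $i\in A$ have total weight $b_m$. Those containing two given labels $i\ne j$ of $A$ have total weight $b_m-b_{m+1}$. Expanding $v[s]^2$ gives
$$g(A)=b_m\,v[A]^2-b_{m+1}\Big(v[A]^2-\sum_{i\in A}v_i^2\Big),$$
where the second term is absent for $m=r-1$.

Given $A_m$, the next label is $i\in A_m$ with probability $p_i/p[A_m]$. Therefore
$$\frac{1}{p[A_m]}\sum_{i\in A_m}v_i^2=\mathbb E\big[\phi(i_{m+1})\mid A_m\big],$$
and so
$$\mathbb E\,\frac{g(A_m)}{p[A_m]}=b_m\,\mathbb E\,\phi(A_m)+b_{m+1}\,\mathbb E\big[\phi(i_{m+1})-\phi(A_m)\big],$$
again without the second term for $m=r-1$. Substituting into (5) and collecting the coefficient of each $b_m$, we obtain
$$I_Q(p,v)=\phi(T)+\sum_{m=1}^{r-1}b_m\,\mathbb E\big[\phi(i_m)+\phi(A_m)-\phi(A_{m-1})\big].$$
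Here $\phi(T)=v[\mathcal Y]^2$, and the expectation equals $J_m(p,v)$ by (4). ∎

### A.2 Proof of Lemma 1(i)

**One observation.** Fix an instance. Let $(u,y)$ be finitely valued random variables, where the law $p$ of $y$ has support of size at most $r$. Generate $s$ and $s'$ from $y$ by $C$ and $C'$.

Put $\mu_a(j)=\Pr(u=a,y=j)$. By properness, $\Pr(u=a\mid s)=\mu_a[s]/p[s]$. The conditional Gini index is thus
$$G(u\mid s):=\mathbb E\Big[1-\sum_a\Pr(u=a\mid s)^2\Big]=1-\sum_aI_C(p,\mu_a).$$

Next put $v_a=\Pr(y=\cdot\mid u=a)-p$, and consider the KL divergence of the law of $s$ under $p+tv_a$ from its law under $p$. This function of $t$ and its first derivative vanish at $0$. Its second derivative is $I_C(p+tv_a,v_a)$ for $0\le t<1$. Taylor's formula gives, for the Shannon entropy $H$,
$$H(u)-H(u\mid s)=\sum_a\Pr(u=a)\int_0^1(1-t)\,I_C(p+tv_a,v_a)\,dt .$$
The hypothesis now yields
$$G(u\mid s)\le G(u\mid s'),\qquad H(u\mid s)\le H(u\mid s').\tag{6}$$

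**Bayes risks.** Draw $P$ from a finitely supported prior on $\mathcal P$. Draw a test example $(x,y)$ and training examples $(x_i,y_i)$ from $P$. Generate $s_i$ and $s_i'$ independently given $(x_i,y_i)$, and call the two samples $\mathcal D$ and $\mathcal D'$. Let $u$ be either $y$ or the Bayes label of $P$ at $x$.

Condition on all instances, on $s_1,\dots,s_{i-1}$ and on $s'_{i+1},\dots,s'_n$. Then $y_i$ takes at most $r$ values. Given also $(u,y_i)$, the labels $s_i$ and $s'_i$ still follow $C(x_i,\cdot)$ and $C'(x_i,\cdot)$. So (6) applies conditionally, and replacing the labels one at a time gives
$$H(u\mid x,\mathcal D)\le H(u\mid x,\mathcal D'),\qquad G(u\mid x,\mathcal D)\le G(u\mid x,\mathcal D').$$

The Bayes value of $R^{\rm ce}$ is $H(y\mid x,\mathcal D)-H(y\mid x,P)$. It is therefore no larger under $C$ than under $C'$.

For classification, let $u$ be the Bayes label. Let $B=\mathbb E[1-\max_a\Pr(u=a\mid x,\mathcal D)]$ be the smallest probability of missing it, and define $B'$ likewise. The Bayes value of $R^{01}$ lies in $[\gamma B,B]$ under $C$ and in $[\gamma B',B']$ under $C'$. Every probability vector $w$ satisfies
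$$1-\max_aw_a\le1-\sum_aw_a^2\le2\big(1-\max_aw_a\big).$$
Hence $B\le G(u\mid x,\mathcal D)\le G(u\mid x,\mathcal D')\le2B'$, which gives the factor $2/\gamma$ for Bayes risks.

**Minimax risks.** It remains to show that each minimax risk is the supremum of these Bayes risks. We use the theorem of Fan (1953): $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous in its first argument, which ranges over a compact Hausdorff convex set, and concave in its second.

Take the dominating measure $\nu$ to be a probability measure. The learners form a closed, bounded, convex subset of the $\mathbb R^K$-valued $L^2$ space of $\nu^{n+1}$ times counting measure on $(s_1,\dots,s_n)$. This subset is weakly compact. Each risk is convex, and it is lower semicontinuous in norm by Fatou's lemma. It is thus weakly lower semicontinuous.

Restrict to learners of the form $(1-\delta)q+\delta/K$, whose risks are finite. Fan's theorem applies to this set, with the finitely supported priors as second argument. The smoothing increases either risk by at most $-\log(1-\delta)$. So the minimax risk is at most the supremum of the Bayes risks plus $-\log(1-\delta)$, and we let $\delta\to0$. The reverse inequality is immediate. ∎

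### A.3 Proof of Lemma 1(ii)

We use a classical change of measure (cf. Chernoff, 1952). For finitely many laws $W_\theta$ on a finite set, let $\omega_n=\sum_{\mathcal D}\min_\theta W_\theta^n(\mathcal D)$. If $W$ is any law and $\kappa>\max_\theta\mathrm{KL}(W\|W_\theta)$, then
$$\omega_n\ge(1-o(1))\,e^{-n\kappa}.\tag{7}$$
Indeed, by the law of large numbers, the event that $W_\theta^n(\mathcal D)\ge e^{-n\kappa}W^n(\mathcal D)$ for all $\theta$ has $W^n$-probability tending to one.

Pick $x_1\ne x_0$ and let $\mathcal P_\varepsilon=\{P_+,P_-\}$. Under both distributions, the instance is $x_1$ with probability $\varepsilon^3$ and $x_0$ otherwise. The posterior at $x_0$ is $p\pm\varepsilon v$. The label at $x_1$ is $1$ under $P_+$ and $2$ under $P_-$. At all other instances we set the label to $1$. The claims on width and margin are clear.

Let $W_\pm$ be the laws of one example $(x,s)$, and write $I=I_{C(x_0,\cdot)}(p,v)$.

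**Upper bound.** A Taylor expansion gives
$$\rho:=\sum\sqrt{W_+W_-}=1-\tfrac12\varepsilon^2I+O(\varepsilon^3).$$
The maximum likelihood choice between $P_+$ and $P_-$ is wrong with probability at most $\omega_n\le\rho^n$. Using the Bayes classifier of the chosen distribution gives $\mathcal E_n^{01}\le\rho^n$.

For cross-entropy, mix the chosen posterior and the other one with weights $1-\delta$ and $\delta=\rho^n/2$. The KL divergence is at most $-\log(1-\delta)$ if the choice is right, and at most $\log(1/\delta)$ otherwise. Thus
$$\mathcal E_n^{\rm ce}=O\big((n+1)\rho^n\big).\tag{8}$$

**Lower bound.** At $x_1$, both losses are at least one minus the probability assigned to the true label. The losses under $P_+$ and $P_-$ therefore sum to at least one, and $\mathcal E_n\ge\varepsilon^3\omega_n/2$. Apply (7) to the law $W(x_0,s)=C(x_0,s)p[s]$, for which
$$\mathrm{KL}(W\|W_\pm)=\tfrac12\varepsilon^2I+O(\varepsilon^3).$$
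This matches the upper bound. ∎

### A.4 Proof of Theorem 2

By Theorem 1, (a) implies the hypothesis of Lemma 1(i). This gives (b) and (c), including the case $\gamma=1$.

For the converse, we isolate one exclusion probability by making one class rare. Let $M\neq\emptyset$ and $y\notin M$. Let $w$ be a probability vector with support $M$, and let $e_y$ be the point mass at $y$. Put $p_\delta=(1-\delta)w+\delta e_y$ and $v=e_y-w$.

If $s$ meets $M$, then $\phi(s)$ stays bounded as $\delta\to0$. If $s$ avoids $M$, then $\phi(s)=\mathbf 1\{y\in s\}/\delta$. So for every proper model,
$$\lim_{\delta\to0}\delta\,I_C(p_\delta,v)=\beta_C(y,M).\tag{9}$$

Suppose that $b_m(Q)<b_m(Q')$ at $x_0$ for some $m\le r-1$. Take $|M|=m$, and choose $w$ with margin greater than $\gamma$. For small $\delta$, the vector $p_\delta$ has margin greater than $\gamma$ and support of size $m+1\le r$. By (9), it also satisfies $I_Q(p_\delta,v)<I_{Q'}(p_\delta,v)$.

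Lemma 1(ii), with $\varepsilon$ small, now gives a task on which both risk ratios grow exponentially. Hence (b) and (c) fail. ∎

### A.5 Proof of Corollary 1

Part (i) and the necessity in (ii) follow from Theorem 2 and the formula for $b_1$.

For the rest of (ii), let $Q_2=1$, $Q'_1=t$ and $Q'_3=1-t$. At $t=1/2$ the means agree, and $b_2(Q')>b_2(Q)$ by strict convexity of $j\mapsto\binom j2$. For $t$ slightly below $1/2$, this inequality persists while $\mathbb E_Q|s|<\mathbb E_{Q'}|s|$.

For (iii), the sequence $j\mapsto\binom jm$ is linear for $m=1$ and has second difference $\binom j{m-2}\ge0$ for $m\ge2$. Its piecewise linear interpolation is therefore convex. At a fixed mean, its expectation is smallest for the law on adjacent integers and largest for the law on the two endpoints. This holds for all $m$ at once, so Theorem 2 applies. ∎

### A.6 Proof of Corollary 2

Theorem 1 gives $I_Q\ge\lambda I_{Q'}$ on centered pairs, and (9) shows that no larger constant works.

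Suppose that $\lambda\le1$. Let $Q''$ follow $Q'$ with probability $\lambda$ and report $\mathcal Y$ otherwise. Then $b_m(Q'')=\lambda b_m(Q')\le b_m(Q)$ for $m\ge1$, so $Q\succeq_KQ''$. Discarding the unlabeled examples from a $Q''$-sample leaves $N$ independent examples from $Q'$. Applying a nearly minimax learner for each value of $N$ proves (3).

If $\lambda<\lambda'\le1$, choose a centered pair with $I_Q<\lambda'I_{Q'}$ and take the tasks of Lemma 1(ii). Let $\rho$ be the quantity of Section A.3 for $Q'$. By (8), the right-hand side of (3), with $\lambda'$ in place of $\lambda$, is
$$O\big((n+1)(1-\lambda'(1-\rho))^n\big).$$
It decays with exponent at least $\frac12\varepsilon^2\lambda'I_{Q'}+O(\varepsilon^3)$. The left-hand side has exponent $\frac12\varepsilon^2I_Q+O(\varepsilon^3)$. So (3) fails for small $\varepsilon$ and large $n$. ∎

### A.7 Proof of Proposition 1

Suppose that a transformation sends a set $s$ with $C(s)>0$ to $s'$ with positive probability. Then $s'$ can occur for every true label $y\in s$, which forces $s\subseteq s'$. The sizes are therefore stochastically ordered.

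Conversely, couple the sizes so that $|s|\le|s'|$, and add the required number of uniformly chosen labels to $s$. By symmetry, the result is uniform among the sets of its size that contain $y$. ∎

### A.8 Proof of Proposition 2

The vectors $(b_1,b_2,b_3)$ are $(\frac23,\frac12,\frac12)$ for $Q$ and $(\frac23,\frac13,0)$ for $Q'$. Hence $Q\succeq_4Q'$.

We build a task in which the learner only has to rule out one of three hypotheses. Error exponents of this kind were studied by Mishra et al. (2024). For $\theta\in\{1,2,3\}$, let the instance be $x_1$ with probability $\varepsilon$ and $x_0$ otherwise. The posterior is uniform on $\{\theta,4\}$ at $x_0$, and uniform on $\{1,2,3\}\setminus\{\theta\}$ at $x_1$. Let $W_\theta$ be the law of one example.

Predicting $4$ at $x_0$ has no excess risk. At $x_1$, the excess risk is $1/2$ for the predictions $\theta$ and $4$, and zero otherwise. The sum of the three risks is thus minimized by predicting the least likely $\theta$ at $x_1$, and the minimum is $\varepsilon\omega_n/2$. It follows that
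$$\varepsilon\omega_n/6\le\mathcal E_n^{01}\le\varepsilon\omega_n/2.$$

Let $\rho=\sum(W_1W_2W_3)^{1/3}$, so that $\omega_n\le\rho^n$. For $W=(W_1W_2W_3)^{1/3}/\rho$, the three divergences $\mathrm{KL}(W\|W_\theta)$ are equal by symmetry, and their average is $-\log\rho$. By (7), $(\mathcal E_n^{01})^{1/n}\to\rho$.

As $\varepsilon\to0$, the value of $\rho$ tends to $2^{-2/3}<0.64$ under $Q'$. Under $Q$ it tends to
$$\tfrac14+\tfrac12\,2^{-1/3}+\tfrac1{12}>0.73,$$
where the three terms come from $\{4\}$, the sets $\{i,j,4\}$, and $\{1,2,3\}$. Any sufficiently small $\varepsilon$ proves the claim. ∎

### A.9 Proof of Theorem 3

Part (i) follows from (9) and Lemma 1(ii).

**Part (ii).** Fix $x$ and a centered pair with support $T$, where $|T|\le r\le3$. For nonempty $t\subseteq T$, let
$$\Delta(t)=\sum_{s:\,s\cap T=t}\big(C(s)-C'(s)\big).$$
Then $I_C-I_{C'}=\sum_t\Delta(t)\phi(t)$, and by Lemma 1(i) it suffices to show that this sum is nonnegative. We have $\phi(T)=0$, which settles $|T|=1$. For $|T|\ge2$, the hypothesis with $M=T\setminus\{i\}$ gives $\Delta(i)\ge0$, which settles $|T|=2$.

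Let $T=\{1,2,3\}$ and $z=-\Delta(123)$. Put $d_{ij}=\beta_C(i,\{j\})-\beta_{C'}(i,\{j\})\ge0$. Since $\sum_{t\ni i}\Delta(t)=0$ for each $i$, we have, for $\{i,j,l\}=T$,
$$\Delta(ij)=z-d_{ij},\qquad\Delta(i)=d_{ij}+d_{il}-z .$$
In particular, $d_{ij}=d_{ji}$. Relabel so that $d_{12}\le d_{13}\le d_{23}$. Comparing coefficients shows that
$$\begin{aligned}\sum_t\Delta(t)\phi(t)={}&\Delta(1)\Big(\sum_i\phi(i)-\sum_{i<j}\phi(ij)\Big)+d_{12}\sum_{i<j}\phi(ij)\\&+(d_{13}-d_{12})\big(\phi(3)+\phi(12)\big)+(d_{23}-d_{13})\big(\phi(2)+\phi(3)-\phi(23)\big).\end{aligned}$$

Apply Theorem 1 with $K=3$ to sets of size one and to sets of size two. This gives $\sum_i\phi(i)=J_1+J_2$ and $\sum_{i<j}\phi(ij)=J_1$, so the first bracket equals $J_2\ge0$. The last bracket is nonnegative by (4). Hence all four terms are nonnegative.

**Part (iii).** Let $\delta_s$ denote the indicator function of the single partial label $s$. For $c\in[2,4]^3$, put $h=(c_1-1,\ c_2-1,\ c_1+c_2+c_3-1)$ and
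$$\Delta_c=c_1\delta_{\{1,3\}}+c_2\delta_{\{2,3\}}+c_3\delta_{\{3\}}-\delta_{\{1,2,3\}}+\sum_{i=1}^3h_i\big(\delta_{\mathcal Y\setminus\{i\}}-\delta_{\mathcal Y}\big).$$
Then $\sum_{s\ni y}\Delta_c(s)=0$ for every $y$. Let $C'$ be an MCL model in which every size has positive probability. For a small fixed $\eta>0$, the function $C_c=C'+\eta\Delta_c$ is a proper model for all $c\in[2,4]^3$, and it is affine in $c$. We claim that
$$C_c\succeq_rC'\iff\frac1{c_1}+\frac1{c_2}+\frac1{c_3}\le1.\tag{10}$$
This region has a curved boundary through $(3,3,3)$. It is not a polyhedron, so (10) proves (iii).

For a centered pair,
$$\frac{I_{C_c}-I_{C'}}{\eta}=F+\sum_{i=1}^3h_i\,\phi(\mathcal Y\setminus\{i\}),\qquad F=c_1\phi(13)+c_2\phi(23)+c_3\phi(3)-\phi(123).$$
Since $v[123]=v[13]+v[23]-v_3$, the Cauchy–Schwarz inequality gives
$$v[123]^2\le\big(c_1\phi(13)+c_2\phi(23)+c_3\phi(3)\big)\,L,\qquad L=\frac{p[13]}{c_1}+\frac{p[23]}{c_2}+\frac{p_3}{c_3}.\tag{11}$$
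If $\sum_i1/c_i\le1$, then $L\le p[123]$ and hence $F\ge0$. Since $h_i\ge0$, Lemma 1(i) gives $C_c\succeq_rC'$.

If $\sum_i1/c_i>1$, choose positive $p_1,p_2,p_3$ with $p_1/p_3$ and $p_2/p_3$ so small that $L>p[123]$. The linear forms $v[13]$, $v[23]$ and $v_3$ are independent, so some nonzero $(v_1,v_2,v_3)$ attains equality in (11). For this choice $F<0$.

Now multiply $p_1,p_2,p_3$ by $\delta$, put the remaining probability on label $4$, and set $v_4=-v[123]$. As $\delta\to0$, we have $F\to-\infty$. Each $\phi(\mathcal Y\setminus\{i\})$ with $i\le3$ stays bounded, because that set contains label $4$. Thus $I_{C_c}<I_{C'}$ at a centered pair with support of size four. By Lemma 1(ii), $C_c\succeq_rC'$ fails. This proves (10). ∎
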